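# Limits of Approximate Bayesian Computation via Classification for Hierarchical Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Bayesian Computation (ABC) via classification ranks simulated data sets by an estimated Kullback–Leibler (KL) divergence. Wang, Kaji and Ročková (2022) obtain dimension-free guarantees for it when the log-likelihood ratio is a composition of $p$-smooth functions of $d^*$ variables. We study how far these guarantees can be improved. We assume $p\ge1$, data in a cube of dimension $d>2d^*$, compositions above a fixed minimal size, and fake samples of size comparable to $n$.

The relevant dimension turns out to be $d^\dagger=d^*(1+1/p)$. With no assumption on the individual distributions, the minimax exponent for KL estimation is $\min\{1/2,\,4p/(4p+d^\dagger),\,2p/d^*\}$. Root-$n$ estimation is possible if and only if $d^\dagger\le4p$.

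No discrepancy chosen without knowledge of the simulator can guarantee ABC concentration faster than $n^{-2p/(4p+d^\dagger)}$. This holds with an oracle tolerance and up to $\exp(n^\gamma)$ independent simulations, for an explicit $\gamma>0$. When $(p-1)d^*\le4p^2$, a corrected classifier, which is not computationally efficient, attains both the KL and the ABC lower bounds up to constants.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be an i.i.d. sample from a member $P_0=P_{\theta_0}$ of a family $\{P_\theta\}$, and let $\Pi$ be a prior. Suppose that the family can be simulated but its likelihood is unavailable. Summary-free ABC draws $\theta$ from $\Pi$, generates a fake sample $\tilde{\mathbf X}^\theta$ of size $m$, and favors the draws for which a discrepancy between the two samples is small. Examples include nearest-neighbor KL estimates (Jiang et al., 2018), classification accuracy (Gutmann et al., 2018) and the Wasserstein distance (Bernton et al., 2019).

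Wang, Kaji and Ročková (2022), henceforth WKR, estimate $K(p_0,p_\theta)$ by averaging the log-odds of a trained classifier. If the classifier converges at rate $\delta_n$, they bound the error of this estimate by $O_P(\delta_n)$. They deduce that the accept/reject posterior with tolerance $\epsilon_n$ concentrates where $K(p_0,p_\theta)$ is at most about $\epsilon_n+\delta_n\epsilon_n^{-\kappa}$, with $\kappa$ a prior mass exponent. They also obtain a uniform limit on an ellipse when $\epsilon_n\gg\delta_n^{1/(\kappa+1)}$.

The attraction of a classifier is that $\delta_n$ need not depend on the dimension $d$ of the data. If $\log(p_0/p_\theta)$ follows a $p$-smooth hierarchical interaction model of order $d^*$ (Bauer and Kohler, 2019), a neural network attains $\delta_n=n^{-p/(2p+d^*)}$ up to logarithms (Kaji et al., 2023). WKR single out the range $d^*<2p$, in which $\delta_n=o(n^{-1/4})$. We ask what the best KL estimator, and the best discrepancy of any kind, can achieve in these models.

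Earlier work suggests two answers for KL estimation. The first is $n^{-1/2}+\delta_n^2$. Under smoothness of the ratio alone, Nguyen et al. (2010) and Holzmann and Meister (2026) reach the parametric rate when $d<2p$. For several quadratic functionals, the squared error of a black-box learner is an unavoidable term (Balakrishnan et al., 2023). The second answer starts from the classical rate $n^{-1/2}+n^{-4p/(4p+d)}$ for functionals of smooth densities (Bickel and Ritov, 1988; Birgé and Massart, 1995; Krishnamurthy et al., 2014) and replaces $d$ by $d^*$.

Neither answer is correct in general. The results are governed by

$$
d^\dagger=d^*\Big(1+\frac1p\Big),\qquad r_n=n^{-2p/(4p+d^\dagger)},\qquad \rho_n=\max\{r_n,\;n^{-p/d^*}\}. \tag{1}
$$

To see why, note that an outer function of amplitude $r$ can oscillate on the scale $r^{1/p}$. An inner function needs only amplitude $r^{1/p}$ to flip the sign of the composition, so it can oscillate on the scale $r^{1/p^2}$ in $d^*$ other variables. The number of free signs is $r^{-d^*/p}+r^{-d^*/p^2}$, and this sum determines $\delta_n$. The number of cells in the resulting sign pattern is the product $r^{-d^\dagger/p}$, and this determines $r_n$. The same two scales appear in Juditsky et al. (2009), who find the effective dimension $1+1/p$ in a sup-norm lower bound for bivariate composite functions.

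On the ABC side, Frazier et al. (2018) analyze fixed summaries, Legramanti et al. (2025) give uniform upper bounds for integral probability semimetrics, and Frazier et al. (2024) treat Gibbs posteriors with simulated losses. Nguyen (2026) shows that ABC can reproduce nonparametric minimax rates given enough simulations. Gerber and Polyanskiy (2024) give minimax bounds for likelihood-free testing over smooth classes.

A testing lower bound does not by itself limit ABC. The algorithm conditions on a rare event, and two laws that are close in total variation can give very different relative weights to such an event. We construct hierarchical models in which even very small acceptance probabilities are nearly constant over a parameter interval of length $r_n$. To our knowledge, neither the KL rate nor the ABC rate has been published for this class.

Section 2 defines the models, the samplers and the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

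*Notation.* We write $Pf=\int f\,dP$, and $K(P,Q)$ or $K(p_0,p_\theta)$ for the KL divergence. The norm $\|g\|_{C^p}$ is the largest of the sup-norms of the derivatives of order less than $p$ and the Hölder constants, with exponent $p-\lceil p\rceil+1$, of the derivatives of order $\lceil p\rceil-1$. Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, constants $c,C$ depend only on the fixed parameters of Section 2.1, and they may change between lines. We put $\gamma=1/\{6p(4p+d^\dagger)\}$.

## 2. ABC with Hierarchical Likelihood Ratios

### 2.1 The Model Class

The sample space is $\mathcal X=[0,1]^d$. We use a bounded version of the class in Appendix A of WKR.

**Definition 1 (Hierarchical Interaction Model).** A function has level $0$ if it equals $g(a_1^\top x,\dots,a_{d^*}^\top x)$. It has level $l+1$ if it equals

$$\sum_{k=1}^{k_0}g_k\big(f_{1k}(x),\dots,f_{d^*k}(x)\big)$$

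with every $f_{jk}$ of level $l$. The class $\mathcal H=\mathcal H(p,d^*,d,l,k_0,R)$ consists of the level-$l$ functions on $\mathcal X$ in which all components have $C^p(\mathbb R^{d^*})$-norm at most $R$ and all index vectors have entries in $[-R,R]$.

Let $\mathcal P$ be the set of pairs $(P,Q)$ of probability measures on $\mathcal X$ with $dP/dQ=e^f$ for some $f\in\mathcal H$. Only the ratio is restricted. The measures themselves may be rough, singular or discrete. Throughout, $p\ge1$ and $n\le m\le C_0n$ for a fixed $C_0$.

The lower bounds need a class large enough to hold our construction. The upper bounds do not use this condition.

**Assumption 1 (Richness).** We have $d>2d^*$, $l\ge3$, $k_0\ge8$ and $R\ge R_0$, where $R_0$ is a sufficiently large constant depending on $p$ and $d^*$.

### 2.2 ABC with a General Discrepancy

**Definition 2 (Discrepancy Sampler).** For $j=1,\dots,N$, independently draw $\theta_j\sim\Pi$, $\tilde{\mathbf X}_j\sim P_{\theta_j}^m$ and a random seed $U_j$, and compute $T_j=T(\mathbf X,\tilde{\mathbf X}_j,U_j)$. Here $T$ is any measurable extended-real function that does not depend on the simulator. The output is $\hat\Pi_N=\sum_jW_j\delta_{\theta_j}$, where

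$$W_j\ge0,\qquad \sum_jW_j\le1,\qquad T_i\le T_j\ \Rightarrow\ W_i\ge W_j .$$

Subject to these constraints the weights are arbitrary, and they may even be chosen with knowledge of $\theta_0$.

The definition covers all the discrepancies above, every decreasing kernel, and every rule for selecting the tolerance. It includes both algorithms of WKR. Their accept/reject weights are $W_j\propto\mathbb I(T_j\le\epsilon_n)$, taken to be zero if nothing is accepted, and their exponential weights are $W_j\propto e^{-nT_j}$. The accept/reject posterior with infinitely many draws is

$$\hat\Pi^{AR}(d\theta)\propto\Pr(T\le\epsilon_n\mid\mathbf X,\theta)\,\Pi(d\theta).$$

### 2.3 A Second-Order Classification Estimator

For $(P,Q)\in\mathcal P$, put $\mu=(P+Q)/2$ and $\eta=\tanh(f/2)$, so that $(1+\eta)/2$ is the oracle discriminator. Since $dP=(1+\eta)\,d\mu$ and $\mu\eta=0$,

$$K(P,Q)=\mu\,\varphi(\eta),\qquad \varphi(y)=(1+y)\log\frac{1+y}{1-y}-2y. \tag{2}$$

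All functions in $\mathcal E=\{\tanh(f/2):f\in\mathcal H\}$ take values in one compact subinterval of $(-1,1)$. On that interval $\varphi''\asymp1$. Also $\varphi(0)=\varphi'(0)=0$, so $K(P,Q)\asymp\mu\eta^2$.

> **Algorithm 1: Corrected KL estimator**
>
> 1. Let $\nu=\lfloor n/2\rfloor$ and draw $2\nu$ independent fair signs $Y_i$. Let $Z_i$ be the next unused real observation if $Y_i=1$, and the next unused fake observation otherwise. Split the pairs into two halves.
> 2. On the first half, fit the classifier $\hat\eta$ of Appendix A.3.
> 3. On the second half, put $\hat\eta_i=\hat\eta(Z_i)$ and $w_i=\varphi''(\hat\eta_i)/2$. Compute the noise correction $\hat V$ of Appendix A.2.
> 4. Summing over the second half, return
> $$\hat K=\frac1\nu\sum_i\Big[\varphi(\hat\eta_i)+\varphi'(\hat\eta_i)(Y_i-\hat\eta_i)+w_i(Y_i-\hat\eta_i)^2\Big]-\frac{\hat V}{\nu}.$$

The pairs $(Z_i,Y_i)$ are i.i.d., with $Z_i\sim\mu$ and $\mathbb E(Y_i\mid Z_i)=\eta(Z_i)$. Expanding a functional around a pilot fit is classical (Birgé and Massart, 1995). The new ingredient is $\hat V$, which estimates $\sum_iw_i\{Y_i-\eta(Z_i)\}^2$ to within $n\rho_n^2$ for every design.

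## 3. Minimax Analysis

### 3.1 Optimal Rate of Estimation Errors

**Theorem 1.** For all large $n$, every $(P,Q)\in\mathcal P$ and every $0<x\le n^{2\gamma}$, Algorithm 1 satisfies

$$\Pr\Big(|\hat K-K(P,Q)|>C\Big\{\rho_n^2+\sqrt{K(P,Q)\,x/n}\Big\}\Big)\le Ce^{-x}.$$

**Theorem 2.** Let Assumption 1 hold. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every estimator $\tilde K$ based on $n$ draws from $P$ and $m$ draws from $Q$ satisfies

$$\sup_{(P,Q)\in\mathcal P}\Pr\Big(|\tilde K-K(P,Q)|\ge c\big\{n^{-1/2}+r_n^2+n^{-2p/d^*-\varepsilon}\big\}\Big)\ge\frac13 .$$

The proofs are in Appendices C.1 and C.2. Under Assumption 1, the two theorems give three regimes.

| Range | Minimax error |
|---|---|
| $(p+1)d^*\le4p^2$ | $n^{-1/2}$, up to constants |
| $(p-1)d^*\le4p^2<(p+1)d^*$ | $n^{-4p/(4p+d^\dagger)}$, up to constants |
| $4p^2<(p-1)d^*$ | $n^{-2p/d^*+o(1)}$ |

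The third regime never occurs if $p=1$ or $d^*\le16$. The next table compares exponents $a$ in errors of the form $n^{-a}$.

| $(p,d^*)$ | WKR bound $\delta_n$ | $\delta_n^2$ | Minimax | Classical rate in dimension $d^*$ |
|---|---|---|---|---|
| $(1,3)$ | $1/5$ | $2/5$ | $2/5$ | $1/2$ |
| $(2,5)$ | $2/9$ | $4/9$ | $1/2$ | $1/2$ |
| $(2,8)$ | $1/6$ | $1/3$ | $2/5$ | $1/2$ |
| $(2,20)$ | $1/12$ | $1/6$ | $1/5$ | $2/7$ |

**Remark 1 (Empirical Divergence).** WKR measure the error against the sample average of $\log(p_0/p_\theta)$. For the pairs that give the term $r_n^2$ in Theorem 2, this average is within $O_P(r_n/\sqrt n)=o_P(r_n^2)$ of $K$. That term therefore limits estimation of their target as well.

### 3.2 Optimal Posterior Concentration Rate

The ABC lower bound holds in models where exact inference is easy. Call a model *benign* if $\Theta=[-\frac12,\frac12]$, the prior is uniform, $\theta_0=0$, $(P_0,P_\theta)\in\mathcal P$ for all $\theta$, and the Lebesgue densities satisfy

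$$\tfrac12\le p_\theta\le\tfrac32,\qquad \|p_\theta-p_{\theta'}\|_\infty\le C|\theta-\theta'|,\qquad c\,\theta^2\le K(p_0,p_\theta)\le\theta^2. \tag{3}$$

A benign model meets the prior mass and identification assumptions of WKR with constants free of $n$. Its exact posterior contracts at rate $n^{-1/2}$ (Ghosal et al., 2000, Theorem 2.4).

**Theorem 3.** Let Assumption 1 hold. For every $\alpha>0$ there is $c_\alpha>0$ with the following properties, where $I_n=\{|\theta-\theta_0|\le c_\alpha r_n\}$.

(a) For all large $n$ and every discrepancy sampler with $N\le\exp(n^\gamma)$, some benign model has $\mathbb E\,\hat\Pi_N(I_n)\le\alpha$.

(b) For all large $n$ and every $T$ and $\epsilon_n$, some benign model has

$$\mathbb E\Big[\hat\Pi^{AR}(I_n)\;\mathbb I\big\{\Pr(T\le\epsilon_n\mid\mathbf X,\theta_0)\ge e^{-n^\gamma}\big\}\Big]\le\alpha .$$

(c) For every sequence of samplers as in (a), there is a single benign model, not depending on $n$, with $\liminf_n\mathbb E\,\hat\Pi_N(I_n)\le\alpha$.

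The proof is in Appendix C.3. By (3), the same statements hold for KL neighborhoods $\{K(p_0,p_\theta)\le cr_n^2\}$. Part (c) rules out a rate $o(r_n)$ even for theorems that, like those of WKR, concern one fixed model.

For the upper bound we use the usual prior mass condition.

**Assumption 2 (Model and Prior Mass).** We have $(P_0,P_\theta)\in\mathcal P$ for all $\theta$. For fixed $c_0,\kappa>0$ and all $0<\epsilon\le1$, we have $\Pi\{K(p_0,p_\theta)\le\epsilon^2\}\ge c_0\epsilon^\kappa$.

**Theorem 4.** Take $T=\hat K$ from Algorithm 1. Suppose that $N\rho_n^\kappa\to\infty$ and $N\le\exp(n^\gamma)$. There is a constant $C_1$ such that the following limits hold in probability, uniformly over models satisfying Assumption 2.

(a) With accept/reject weights and $\epsilon_n\ge C_1\rho_n^2$, we have $\hat\Pi_N\{K(p_0,p_\theta)\le4\epsilon_n\}\to1$. The same is true of $\hat\Pi^{AR}$.

(b) With exponential weights, $\hat\Pi_N\{K(p_0,p_\theta)\le C_1\rho_n^2\}\to1$.

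The proof is in Appendix C.4. If $(p-1)d^*\le4p^2$, then $\rho_n=r_n$ and Theorems 3 and 4 match. The optimal KL radius is then $r_n^2$, against $\delta_n^{1/(\kappa+1)}$ in WKR. On benign models the optimal parameter radius is $r_n$.

**Remark 2 (The Role of the Classifier's Error).** For $p=1$ we have $r_n=n^{-1/(2+d^*)}$. The classifier's learning rate is then the minimax rate of ABC, whatever discrepancy is used. For $p>1$, the rate $\rho_n$ is polynomially faster than $\delta_n$.

**Remark 3 (The Simulation Budget).** In the matching range, the minimax rate on benign models is reached as soon as $Nr_n\to\infty$. Raising $N$ to $\exp(n^\gamma)$ improves it by at most a constant factor.

### 3.3 Shape of the Limiting ABC Posterior

The same estimator extends the elliptical limit of WKR to much smaller tolerances.

**Corollary 5.** Consider a fixed model satisfying Assumption 2, with $\theta_0$ interior to a Euclidean parameter set and a prior density that is continuous and positive at $\theta_0$. Suppose that $K(p_0,p_\theta)$ is bounded away from zero outside every neighborhood of $\theta_0$, and that

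$$K(p_0,p_\theta)=\tfrac12(\theta-\theta_0)^\top I_0(\theta-\theta_0)\{1+o(1)\}$$

as $\theta\to\theta_0$, with $I_0$ positive definite. Take $T=\hat K$, $\epsilon_n\to0$ and $\epsilon_n/\rho_n^2\to\infty$. Then the law of $\epsilon_n^{-1/2}(\theta-\theta_0)$ under $\hat\Pi^{AR}$ converges in total variation, in probability, to the uniform law on $\{u:u^\top I_0u\le2\}$.

The proof is in Appendix C.4.

## 4. Discussion

Hierarchical structure does remove the ambient dimension from the rates of classification-based ABC. However, the dimension that takes its place is $d^*(1+1/p)$. Under Assumption 1, the exact condition for root-$n$ KL estimation is $d^*\le4p^2/(p+1)$. This threshold equals $2p$ at $p=1$, and its ratio to the classical threshold $4p$ tends to one as $p$ grows.

Theorem 3 concerns samplers that compare the observed data with one independent fake sample at a time. It does not cover summaries trained on the simulator, regression adjustments, latent variables shared across draws, or $m\gg n$. Algorithm 1 searches exponentially large nets and uses the parameters of $\mathcal H$, so it shows what is statistically attainable and is not a practical method.

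Three questions are left open. When $(p-1)d^*>4p^2$, we determine only the exponent of the KL error. In the same range, our ABC bounds $r_n$ and $\rho_n$ differ. Finally, we prove no matching lower bounds when Assumption 1 fails.

## Appendix A. Construction of the Estimator

In the appendices, $t=d^*$ and $n$ is large. Let $J$ be the largest integer with $2^J\le\min\{n^{2/(4p+d^\dagger)},n^{1/t}\}$. Put $\rho=2^{-Jp}\asymp\rho_n$ and $H=2^{Jt/p}$. Then

$$n^{2\gamma}\le H\le2^{Jd^\dagger/2}\le n\rho^2,\qquad 2^{J(t-2p)}\le n\rho^2. \tag{4}$$

### A.1 Linearizing a Hierarchical Model

Every $\eta\in\mathcal E$ is the output $\Phi_g=o_{v_0}$ of one fixed circuit

$$s_v=\ell_v(x,o_1,\dots,o_{v-1})\in\mathbb R^t,\qquad o_v=g_v(s_v),\qquad v=1,\dots,v_0,$$

where the linear maps $\ell_v$ do not depend on $\eta$. The nodes are the products $a_ix_i$, the component functions, and the final map $\tanh(\cdot/2)$. Sums are absorbed into the $\ell_v$.

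All arguments are bounded, so we may multiply each $g_v$ by a fixed smooth cutoff. Hence, for a constant $R'$, we can take $g$ in the convex set

$$\mathcal G=\{(g_v)_v:\ \|g_v\|_{C^p}\le R',\ \operatorname{supp}g_v\subset[-R',R']^t\}.$$

By Kolmogorov and Tikhomirov (1959), there are sup-norm $2^{-ip}$-nets $\mathcal N_i\subset\mathcal G$ with $\log|\mathcal N_i|\le C2^{it}$.

Let $g,\bar g\in\mathcal G$ and $\epsilon=\|g-\bar g\|_\infty$. The components are Lipschitz, so induction over the nodes gives

$$\max_v\|s_{v,g}-s_{v,\bar g}\|_\infty+\|\Phi_g-\Phi_{\bar g}\|_\infty\le C\epsilon. \tag{5}$$

For $p>1$, the chain rule gives the directional derivative of $\Phi$ as

$$D_gh=\sum_vc_{v,g}\,h_v(s_{v,g}),$$

where each $c_{v,g}$ is a fixed polynomial in the entries of the gradients $\nabla g_{v'}(s_{v',g})$. The Landau–Kolmogorov inequality $\|\nabla h\|_\infty\le C\|h\|_\infty^{1-1/p}\|h\|_{C^p}^{1/p}$ gives $\|\nabla(g-\bar g)\|_\infty\le C\epsilon^{1-1/p}$. The gradients are Hölder with exponent $\min(1,p-1)\ge1-1/p$. Together with (5), this yields $|c_{v,g}|\le C$ and $|c_{v,g}-c_{v,\bar g}|\le C\epsilon^{1-1/p}$. Therefore

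$$\|D_gh-D_{\bar g}h\|_\infty\le C\big(\epsilon^{1-1/p}\|h\|_\infty+\epsilon\|\nabla h\|_\infty\big). \tag{6}$$

Integrating along the segment from $\bar g$ to $g$ gives

$$\|\Phi_g-\Phi_{\bar g}-D_{\bar g}(g-\bar g)\|_\infty\le C\epsilon^{2-1/p}. \tag{7}$$

For $p=1$, set $c_{v,g}=0$. Then (6) is trivial and (7) follows from (5).

We will linearize the finest wavelet levels around the coarsest approximations of $g$. Define

$$j_0=\Big\lceil\frac{Jp}{2p-1}\Big\rceil,\qquad i(j)=\min\Big\{j_0,\ \Big\lceil\frac Jp+(J-j)\Big(1-\frac1{2p}\Big)\Big\rceil\Big\},\qquad j_0\le j\le J.$$

The function $i(j)$ is nonincreasing, and $J/p\le i(j)\le j_0\le j$. Moreover,

$$i(j)+j\le J\Big(1+\frac1p\Big)-\frac{J-j}{2p}+1,\qquad \frac p{2p-1}\le\frac{p+1}{2p}.$$

Thus (4) gives

$$2^{j_0t}+\sum_{j=j_0}^J2^{(i(j)+j)t/2}\le C2^{Jd^\dagger/2}\le Cn\rho^2. \tag{8}$$

For $\bar g\in\mathcal N_{j_0}$, put $\bar g^{j_0}=\bar g$. For $i<j_0$, let $\bar g^i$ be the nearest point of $\mathcal N_i$ to $\bar g^{i+1}$, with a fixed rule for ties. Then $\|\bar g-\bar g^i\|_\infty\le2\cdot2^{-ip}$, and $\bar g^i$ determines all coarser points.

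Take a compactly supported $C^1$ tensor-product wavelet basis with more than $p$ vanishing moments (Daubechies, 1992). Start at level $j_0$ and include the scaling functions in that level. Normalize the elements $\psi_{ja}$ to have sup-norm one, and keep only those whose supports meet $[-R',R']^t$. Define the feature vectors

$$\phi_j^{\bar g}(x)=\big(c_{v,g'}(x)\,\psi_{ja}(s_{v,g'}(x))\big)_{v,a},\qquad g'=\bar g^{\,i(j)}.$$

They have dimension at most $C2^{jt}$. Bounded overlap of the supports gives $|\phi_j^{\bar g}(x)|\le C$.

**Lemma 6.** For every $\eta\in\mathcal E$ there are $\bar g\in\mathcal N_{j_0}$ and vectors $\beta_j$ with $|\beta_j|^2\le C2^{j(t-2p)}$ such that

$$\Big\|\eta-\Phi_{\bar g}-\sum_{j=j_0}^J\beta_j^\top\phi_j^{\bar g}\Big\|_\infty\le C\rho .$$

*Proof.* Write $\eta=\Phi_g$ and choose $\bar g\in\mathcal N_{j_0}$ within $2^{-j_0p}$ of $g$. Expand $g-\bar g=\sum_{j\ge j_0}h_j$ by wavelet level. All level-$j$ coefficients are $O(2^{-jp})$. For wavelets this follows from the vanishing moments, and for scaling functions from the sup-norm bound. Let $\beta_j$ collect these coefficients. It has the stated norm, and

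$$\|h_j\|_\infty\le C2^{-jp},\qquad\|\nabla h_j\|_\infty\le C2^{-j(p-1)}.$$

The remainder in (7) is at most $C2^{-j_0(2p-1)}\le C\rho$. The levels $j>J$ also contribute at most $C\rho$.

For $j\le J$, replace $D_{\bar g}h_j$ by $D_{\bar g^i}h_j=\beta_j^\top\phi_j^{\bar g}$, where $i=i(j)$. Nothing changes if $i=j_0$. Otherwise $ip\ge J+(J-j)(p-\frac12)$. Then (6) and $i\le j$ bound the change by

$$C\big(2^{-i(p-1)-jp}+2^{-ip-j(p-1)}\big)\le C2^{-ip-j(p-1)}\le C\rho\,2^{-(J-j)/2}.$$

These errors sum to $O(\rho)$. ∎

### A.2 The Noise Correction

Condition on design points $Z_1,\dots,Z_\nu$ and weights $w_i\in[w_-,w_+]$, where $w_\pm$ are positive constants. Identify functions with their vectors of values at the design points, and write $\xi=Y-\eta$.

For $\bar g\in\mathcal N_{j_0}$, let $\mathbf F_j$ be the matrix with rows $\phi_j^{\bar g}(Z_i)^\top$. For $j_0\le j\le J+1$, put

$$\boldsymbol\Sigma_j=c_1\sum_{j'=j}^J(1+J-j')^{-2}\,\mathbf F_{j'}\mathbf F_{j'}^\top,\qquad \mathbf M_j=(\mathbf I+\boldsymbol\Sigma_j)^{-1}.$$

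Choose the constant $c_1>0$ so small that all diagonal entries of $\boldsymbol\Sigma_j$ are at most $\varepsilon_0=w_-/(6w_+)$.

We reweight the ridge residuals through a Hadamard system, a device of Hartley et al. (1969). Let $\mathbf P=\mathbf I-\mathbf M_j$. Since $\mathbf P^2\preceq\mathbf P\preceq\boldsymbol\Sigma_j$, we have $\sum_{i'}\mathbf P_{ii'}^2\le\mathbf P_{ii}\le\varepsilon_0$. With $\circ$ the entrywise product, the symmetric matrix

$$\mathbf M_j\circ\mathbf M_j-\mathbf I=\mathbf P\circ\mathbf P-2\operatorname{diag}\mathbf P$$

has absolute row sums at most $3\varepsilon_0\le\frac12$. Hence $\mathbf M_j\circ\mathbf M_j$ has an inverse of norm at most $2$ on both $\ell_2$ and $\ell_\infty$. The solution of $(\mathbf M_j\circ\mathbf M_j)\lambda_j=w$ satisfies $\|\lambda_j-w\|_\infty\le6\varepsilon_0w_+=w_-$, so its entries lie in $[0,2w_+]$.

Define $\mathbf A_j=\mathbf M_j\operatorname{diag}(\lambda_j)\mathbf M_j$. Then

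$$(\mathbf A_j)_{ii}=w_i,\qquad 0\preceq\mathbf A_j\preceq2w_+\mathbf M_j\preceq2w_+\mathbf I,\qquad \mathbf A_{J+1}=\operatorname{diag}(w). \tag{9}$$

Write $\mathbf A^{\bar g}=\mathbf A_{j_0}$ and set

$$\hat V=\min_{\bar g\in\mathcal N_{j_0}}(Y-\Phi_{\bar g})^\top\mathbf A^{\bar g}(Y-\Phi_{\bar g}).$$

**Lemma 7.** For every design and every $\eta\in\mathcal E$, with conditional probability at least $1-Ce^{-H}$,

$$\Big|\hat V-\sum_iw_i\xi_i^2\Big|\le Cn\rho^2 .$$

*Proof.* We first bound the increments $\mathbf A_j-\mathbf A_{j+1}$. The matrix

$$\mathbf M_{j+1}-\mathbf M_j=\mathbf M_{j+1}(\boldsymbol\Sigma_j-\boldsymbol\Sigma_{j+1})\mathbf M_j$$

has rank at most $C2^{jt}$ and operator norm at most one. Therefore $\mathbf E=\mathbf A_{j+1}-\mathbf M_j\operatorname{diag}(\lambda_{j+1})\mathbf M_j$ satisfies $\|\mathbf E\|_F\le C2^{jt/2}$. Its diagonal is the vector $(\mathbf M_j\circ\mathbf M_j)(\lambda_j-\lambda_{j+1})$, so $|\lambda_j-\lambda_{j+1}|\le2\|\mathbf E\|_F$. Since

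$$\mathbf A_j-\mathbf A_{j+1}=\mathbf M_j\operatorname{diag}(\lambda_j-\lambda_{j+1})\mathbf M_j-\mathbf E,$$

the increment has Frobenius norm at most $C2^{jt/2}$. By (9), it has zero diagonal and bounded operator norm. It depends on $\bar g$ only through $\bar g^{\,i(j)}$, because $i(\cdot)$ is nonincreasing.

For independent centered $|\xi_i|\le2$ and a zero-diagonal matrix $\mathbf D$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\Pr\big\{|\xi^\top\mathbf D\xi|>C(\|\mathbf D\|_F\sqrt x+\|\mathbf D\|x)\big\}\le2e^{-x}.$$

Apply it to all increments at level $j$, with $x=\log|\mathcal N_{i(j)}|+2H\le C2^{i(j)t}$, and telescope. By (8) and $i(j)\le j$, outside probability $2(J+1)e^{-2H}$,

$$\max_{\bar g}\Big|\xi^\top\mathbf A^{\bar g}\xi-\sum_iw_i\xi_i^2\Big|\le C\sum_j2^{(i(j)+j)t/2}\le Cn\rho^2 .$$

Next write $b=\eta-\Phi_{\bar g}$ and $\mathbf A=\mathbf A^{\bar g}$. We have $|\mathbf Ab|^2\le2w_+b^\top\mathbf Ab$. Hoeffding's inequality and a union bound over $\mathcal N_{j_0}$ show that, outside probability $2e^{-H}$,

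$$2|\xi^\top\mathbf Ab|\le C\big(2^{j_0t}\,b^\top\mathbf Ab\big)^{1/2}\le b^\top\mathbf Ab+Cn\rho^2\qquad\text{for all }\bar g .$$

On both events, every $\bar g$ satisfies

$$-Cn\rho^2\le(\xi+b)^\top\mathbf A(\xi+b)-\sum_iw_i\xi_i^2\le2b^\top\mathbf Ab+Cn\rho^2 .$$

It remains to find one $\bar g$ with $b^\top\mathbf Ab\le Cn\rho^2$. Take the one from Lemma 6. Let $\mathbf F$ have blocks $\sqrt{c_1}(1+J-j)^{-1}\mathbf F_j$, so that $\boldsymbol\Sigma_{j_0}=\mathbf F\mathbf F^\top$. Then $b=\mathbf F\beta+e$, where $|e|^2\le Cn\rho^2$ and

$$|\beta|^2\le C\sum_{j=j_0}^J(1+J-j)^2\,2^{j(t-2p)}.$$

This sum is $O(2^{J(t-2p)})$ if $t>2p$ and $O(J^3)$ otherwise. In both cases it is $O(n\rho^2)$ by (4). Finally $\mathbf F^\top(\mathbf I+\mathbf F\mathbf F^\top)^{-1}\mathbf F\preceq\mathbf I$, so (9) gives $b^\top\mathbf Ab\le C(|\beta|^2+|e|^2)\le Cn\rho^2$. ∎

### A.3 The Pilot Classifier

The expansion in Algorithm 1 requires accuracy in $L^3(\mu)$. We obtain it by using comparison sets in the manner of Yatracos (1985), at all amplitudes simultaneously.

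Let $k_1=\lceil2Jp/3\rceil$. For $0\le k\le k_1$, (5) provides a sup-norm $2^{-k}$-net $\mathcal E_k\subset\mathcal E$ with $\log|\mathcal E_k|\le C2^{kt/p}$. Put

$$\mathcal S_k=\big\{\{e-e'>4\cdot2^{-k}\}:e,e'\in\mathcal E_k\big\},\qquad x_k=\log|\mathcal S_k|+2H.$$

Let $n_S$ count the first-half design points in $S$. Define $\hat\eta$ as the first element of $\mathcal E_{k_1}$ satisfying

$$\Big|\sum_{i:Z_i\in S}\{Y_i-\hat\eta(Z_i)\}\Big|\le2^{-k}n_S+\sqrt{2n_Sx_k}\qquad\text{for all }k\le k_1,\ S\in\mathcal S_k. \tag{10}$$

If there is none, put $\hat\eta=0$.

**Lemma 8.** With probability at least $1-Ce^{-H}$, we have $\mu|\hat\eta-\eta|^3\le C\rho^2$.

*Proof.* By the Hoeffding and Chernoff bounds, outside probability $3(k_1+1)e^{-2H}$, all $k\le k_1$ and $S\in\mathcal S_k$ satisfy

$$\Big|\sum_{i:Z_i\in S}\{Y_i-\eta(Z_i)\}\Big|\le\sqrt{2n_Sx_k},\qquad \nu\mu(S)\le2n_S+8x_k .$$

On this event the point of $\mathcal E_{k_1}$ nearest to $\eta$ satisfies (10), so $\hat\eta$ does too.

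Let $e,e'\in\mathcal E_k$ be nearest to $\hat\eta$ and $\eta$, and let $S=\{e-e'>4\cdot2^{-k}\}$. Then

$$\{\hat\eta-\eta>6\cdot2^{-k}\}\subset S\subset\{\hat\eta-\eta>2\cdot2^{-k}\}.$$

Subtracting the two residual sums gives $2\cdot2^{-k}n_S\le2^{-k}n_S+2\sqrt{2n_Sx_k}$, so $n_S\le8\cdot4^kx_k$. The same argument applies with $e$ and $e'$ exchanged. Hence $\mu\{|\hat\eta-\eta|>6\cdot2^{-k}\}\le C4^kx_k/n$. Summing over dyadic amplitudes gives

$$\mu|\hat\eta-\eta|^3\le C8^{-k_1}+\frac Cn\sum_{k\le k_1}2^{-k}x_k\le C\rho^2+\frac Cn\Big(H+\sum_{k\le k_1}2^{k(t/p-1)}\Big).$$

The last sum is $O(J)$ if $t\le p$ and $O(2^{2J(t-p)/3})$ otherwise. Since $2(t-p)/3\le\max\{t/2,\,t-2p\}$, the claim follows from (4). ∎

## Appendix B. Least Favorable Models

### B.1 A Sign Tensor inside the Hierarchical Class

Independent random signs on disjoint bumps go back to Ingster (1987). Our signs form a rank-one tensor, as in spiked tensor models (Perry et al., 2020). The first two factors determine the rate, and the third controls rare events.

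Since $d>2t$, we can write $x=(z,y,\tilde y,\dots)$ with $z,y\in[0,1]^t$ and $\tilde y\in[0,1]$. Put $M=\lceil C_2n^{2/(4p+d^\dagger)}\rceil$ and $B=\lfloor M^{1/p}\rfloor$, so that $M^{-p}\asymp r_n$. Choose $C_2$ so large that

$$2m\,M^{-2p}(MB)^{-t/2}\le\lambda_0:=e^{-3}/64. \tag{11}$$

Fix three nonzero smooth functions with compact support:

- $\psi:(0,1)^t\to[0,\frac12]$, supported in $\{\frac25<z_1<\frac35\}$;
- $\chi:(0,1)^t\to[0,\frac15]$;
- $\tilde\chi:(0,1)\to[0,\frac15]$.

Extend them by zero. Let $\omega=(\sigma,\tau,\tilde\tau)$ consist of independent fair signs, indexed by $a\in\{0,\dots,M-1\}^t$, $b\in\{0,\dots,B-1\}^t$ and $c\in\{0,\dots,B-1\}$ respectively. Set

$$G(z)=\sum_a\sigma_a\psi(Mz-a),\qquad u(y)=\frac1M\sum_b\tau_b\chi(By-b),\qquad \tilde u(\tilde y)=\frac1M\sum_c\tilde\tau_c\tilde\chi(B\tilde y-c).$$

The bumps have disjoint supports and $B^p\le M$. Hence $M^{-p}G$, $u$ and $\tilde u$ have bounded $C^p$-norms. With $\mathbf e_1$ the first coordinate vector, define

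$$F_\omega(x)=\sum_{s,\tilde s\in\{-1,1\}}s\tilde s\;G\big(z+\{su(y)+\tilde s\tilde u(\tilde y)\}\mathbf e_1\big).$$

The shift is at most $2/(5M)$, so only the bump in the cell containing $z$ contributes. Substituting $s\to s\tau_b$ and $\tilde s\to\tilde s\tilde\tau_c$ shows that, on cell $(a,b,c)$,

$$F_\omega(x)=\sigma_a\tau_b\tilde\tau_c\;\Psi(Mz-a,\,By-b,\,B\tilde y-c), \tag{12}$$

where

$$\Psi(z,y,\tilde y)=\sum_{s,\tilde s}s\tilde s\;\psi\big(z+\{s\chi(y)+\tilde s\tilde\chi(\tilde y)\}\mathbf e_1\big).$$

We have $|\Psi|\le1$ and $\int\Psi\,dz=\int z_1\Psi\,dz=0$. Also $\int z_1^2\Psi\,dz=8\chi\tilde\chi\int\psi$, so $\Psi\ne0$. Thus $F_\omega$ is orthogonal to $1$ and $z_1$, and $\|F_\omega\|_2=\|\Psi\|_2$ is a positive constant.

Fix a smooth $\varsigma:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $|\theta|\le\frac12$, put

$$p_\theta=1+\theta\Big[\varsigma(M^p\theta)F_\omega+\{1-\varsigma(M^p\theta)\}\big(z_1-\tfrac12\big)\Big]. \tag{13}$$

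This model is benign. The bracket is bounded by one, has mean zero, and has $L^2$-norm bounded below. Its $\theta$-derivative is $O(1/|\theta|)$. So (3) follows from $h^2/4\le h-\log(1+h)\le h^2$ for $|h|\le\frac12$.

To check membership in $\mathcal P$, note that $z_1+su+\tilde s\tilde u$ has level 1 with three components. The coefficient of $F_\omega$ in (13) is at most $M^{-p}$ in absolute value. Therefore $p_\theta-1$ has level 2, with five components of bounded norm, and $\log(p_0/p_\theta)=-\log p_\theta$ has level 3. Composing with a smooth cutoff of the identity raises the level as needed. This determines $R_0$.

Two features of (13) will be used below. First, $p_0=1$, so the observed data are independent of $\omega$. Second, $p_\theta=1+\theta F_\omega$ whenever $|\theta|\le M^{-p}/2$.

### B.2 Probabilities of Rare Events

Let $q$ be the largest even integer not exceeding $B^{1/10}$. Then $q\asymp n^{6\gamma/5}$, so $n^\gamma=o(q)$.

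**Lemma 9.** Let $P_0$ be uniform, and let $Q_\omega$ have density $1+\theta F_\omega$ with $|\theta|\le M^{-p}$.

(i) The total variation distance between $P_0^m$ and $\mathbb E_\omega Q_\omega^m$ is at most $1/24$.

(ii) If $\phi:\mathcal X^m\to[0,1]$ satisfies $P_0^m\phi\ge e^{-q/2}$, then

$$\mathbb E_\omega\Big(\frac{Q_\omega^m\phi}{P_0^m\phi}-1\Big)^2\le\frac C{q^2}.$$

*Proof.* We treat the likelihood ratio one degree at a time, in the spirit of the level inequalities used by Gavinsky et al. (2008). For $m'\le2m$ independent uniform points $Z_i$, write

$$L=\mathbb E_\omega\prod_{i\le m'}\{1+\theta F_\omega(Z_i)\}=1+\sum_{j\ge2}L_j,\qquad L_j=\theta^j\sum_{|I|=j}\mathbb E_\omega\prod_{i\in I}F_\omega(Z_i).$$

The term $j=1$ vanishes by symmetry.

Let $s$ be even. Expand $\mathbb EL_j^s$ using independent copies $\omega_1,\dots,\omega_s$ and index sets $I_1,\dots,I_s$. A point $i$ in their union contributes the factor $\int\prod_{k\in S_i}F_{\omega_k}$, where $S_i=\{k:i\in I_k\}$. By (12), this factor equals $\bar\omega_{S_i}\int\Psi^{|S_i|}$. Here each $\bar\omega_{S_i}$ is distributed as the product $\bar\omega$ of three independent averages, of $M^t$, $B^t$ and $B$ fair signs.

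Since $\int\Psi=0$, a term vanishes unless every point in the union is covered at least twice. The size $h$ of the union then lies between $j$ and $js/2$. The number of tuples with a given $h$ is at most

$$\binom{m'}h\binom hj^s\le\Big(\frac{2em}h\Big)^h\Big(\frac{es}2\Big)^{js}.$$

By the Hölder and Khintchine inequalities, the expected product of the $h$ factors is at most

$$\mathbb E|\bar\omega|^h\le h^h(MB)^{-th/2}\min(1,h/B)^{h/2}$$

in absolute value. Put $\beta=e\lambda_0\min(1,js/B)^{1/2}$. For large $n$ we have $\beta\ge M^{-2p}$, uniformly in $j$ and $s$. Using (11),

$$\mathbb EL_j^s\le\Big(\frac{es}2\Big)^{js}\sum_{h=j}^{js/2}\beta^h\,(M^{-2p})^{js/2-h}\le(es)^{js}\beta^{js/2}.$$

Consequently

$$\|L_j\|_s\le\Big[\frac s8\min(1,js/B)^{1/4}\Big]^j. \tag{14}$$

Taking $s=2$ gives $\|L_j\|_2\le4^{-j}$. Hence $\|L-1\|_2\le1/12$, which proves (i).

For $j\le q$, (14) and $B\ge q^{10}$ give $\|L_j\|_q\le q^{-j}$. Let $\phi'$ take values in $[0,1]$ and satisfy $\mathbb E\phi'\ge e^{-q}$. Apply Hölder's inequality with exponent $q$ for $j\le q$, and the Cauchy–Schwarz inequality for $j>q$. This gives

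$$\Big|\frac{\mathbb E\phi'L}{\mathbb E\phi'}-1\Big|\le e\sum_{j=2}^qq^{-j}+e^{q/2}\sum_{j>q}4^{-j}\le\frac C{q^2}.$$

Use this with $(m',\phi')=(m,\phi)$ and with $(m',\phi')=(2m,\phi\otimes\phi)$. The first two moments of $Q_\omega^m\phi/P_0^m\phi$ are then both $1+O(q^{-2})$, which proves (ii). ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

Condition on a first half for which the conclusion of Lemma 8 holds. On the second half, write $\eta_i=\eta(Z_i)$, $\Delta_i=\eta_i-\hat\eta_i$ and $\xi_i=Y_i-\eta_i$. Then

$$\hat K=\frac1\nu\sum_i\Gamma_i-\frac1\nu\Big(\hat V-\sum_iw_i\xi_i^2\Big),$$

where

$$\Gamma_i=\big[\varphi(\hat\eta_i)+\varphi'(\hat\eta_i)\Delta_i+w_i\Delta_i^2\big]+\big[\varphi'(\hat\eta_i)+2w_i\Delta_i\big]\xi_i .$$

By Taylor's theorem, the two brackets equal $\varphi(\eta_i)+O(|\Delta_i|^3)$ and $\varphi'(\eta_i)+O(\Delta_i^2)$. The $\Gamma_i$ are bounded and i.i.d. By (2) and Lemma 8, their mean is $K+O(\rho^2)$. Their second moment is at most

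$$C(\mu\eta^2+\mu|\hat\eta-\eta|^3)\le C(K+\rho^2).$$

Bernstein's inequality shows that, outside probability $2e^{-x}$,

$$\Big|\frac1\nu\sum_i\Gamma_i-K\Big|\le C\Big(\rho^2+\sqrt{(K+\rho^2)x/n}+x/n\Big).$$

Lemma 7 bounds the remaining term of $\hat K$ by $C\rho^2$, outside probability $Ce^{-H}$. Since $x\le H\le n\rho^2$ by (4), the theorem follows. ∎

### C.2 Proof of Theorem 2

We use the standard reduction to testing. Suppose that two priors on $\mathcal P$ give data laws at total variation distance $v$, and that $K$ lies with probability $1-o(1)$ in two intervals a distance $\Delta$ apart. Then every estimator errs by at least $\Delta/2$, for some pair, with probability at least $(1-v)/2-o(1)$. It suffices to treat the three terms separately.

*The term $r_n^2$.* Let $P$ be uniform. Compare $Q=P$ with $Q=Q_\omega$ at $\theta=M^{-p}$. In the first case $K=0$, and in the second $K\ge M^{-2p}\|\Psi\|_2^2/4\asymp r_n^2$. Lemma 9(i) gives $v\le1/24$.

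*The term $n^{-1/2}$.* Let $P$ be uniform, and let $Q$ have density $1+b(z_1-\frac12)$. The divergence is strictly convex in $b$ and minimal at $0$, so its derivative at $b=\frac12$ is positive. Compare $b=\frac12$ with $b=\frac12+c/\sqrt n$. For small $c$, Pinsker's inequality gives $v\le\frac14$.

*The third term.* We match moments, following Lepski et al. (1999); see Bu et al. (2018) for discrete KL estimation. Put $\varepsilon'=\varepsilon t/(2p)$, choose an even $M_1$ with $M_1^t\asymp n^{1+\varepsilon'}$, and let $\varrho=M_1^{-p}$. Take the centers of the $M_1^t$ grid cells in the $z$-coordinates, with all other coordinates zero, and group them into $k=M_1^t/2$ pairs.

Given $\zeta_i\in[-\frac12,\frac12]$, assign to the two points of pair $i$ the masses

$$P:\ \frac{1\pm(\zeta_i+\varrho)}{2k},\qquad Q:\ \frac{1\pm\zeta_i}{2k}.$$

The log-ratio is $O(M_1^{-p})$ at every center. Disjoint bumps extend it to a function of $z$ with bounded $C^p$-norm, so $(P,Q)\in\mathcal P$. A Taylor expansion gives

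$$K(P,Q)=\frac{\varrho^2}{2k}\sum_{i=1}^k\frac1{1-\zeta_i^2}+O(\varrho^3).$$

Fix an integer $D>1/\varepsilon'$. The function $(1-\zeta^2)^{-1}$ is not a polynomial. Hence some finitely supported signed measure on $[-\frac12,\frac12]$ annihilates $1,\zeta,\dots,\zeta^D$ but not this function. Its normalized positive and negative parts are two probability laws with the same first $D$ moments. Draw the $\zeta_i$ independently from either law. By the law of large numbers, $K/\varrho^2$ converges in probability to two different constants.

The pair labels of the $n+m$ observations are independent and uniform, whatever the $\zeta_i$. Some pair receives more than $D$ observations with probability at most $(n+m)^{D+1}/k^D\to0$. Otherwise the conditional likelihood is a product of polynomials of degree at most $D$ in the separate $\zeta_i$, so the two mixtures agree. Thus $v\to0$, while $\Delta\asymp\varrho^2\asymp n^{-2p/t-\varepsilon}$. ∎

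### C.3 Proof of Theorem 3

Use the model (13) with random $\omega$. For $0<b\le\frac14$, put

$$S_1=\{|\theta|\le M^{-p}/2\},\qquad S_0=\{|\theta|\le b^2M^{-p}/2\}.$$

We take $b$ with $40b<\alpha$, and then $c_\alpha$ so small that $I_n\subset S_0$.

*Part (a).* Condition on $\mathbf X$. Let $F_0$ be the distribution function of $T$ when the fake sample is uniform. With independent uniform variables $U_j'$, set

$$V_j=F_0(T_j-)+U_j'\{F_0(T_j)-F_0(T_j-)\}.$$

Under $\theta=0$, $V_j$ is uniform on $[0,1]$. Since $P_\theta\ll P_0$, the $V_j$ are almost surely distinct. Also, $V_i<V_j$ implies $T_i\le T_j$, and hence $W_i\ge W_j$. It follows that $\hat\Pi_N$ is a mixture, of total mass at most one, of uniform distributions on sets of draws $\{j:V_j\le v\}$.

For $k=0,1$, let $N_k(v)$ count the draws with $\theta_j\in S_k$ and $V_j\le v$. With the convention $0/0=0$,

$$\hat\Pi_N(S_0)\le\Xi:=\sup_v\frac{N_0(v)}{N_1(v)}\le1. \tag{15}$$

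The variable $\Xi$ does not involve the weights.

Let $v_i=2^i/\{bN\Pi(S_1)\}$. If $v_0\ge1$, then $\mathbb E\,\Xi\le N\Pi(S_0)\le b$, which is enough. Otherwise let $i_1$ be the first index with $v_{i_1}\ge1$, and reset $v_{i_1}=1$. For large $n$ we have $v_0\ge1/N\ge e^{-q/2}$ and $i_1\le q$.

Apply Lemma 9(ii) to $\phi=\Pr(V\le v_i\mid\mathbf X,\tilde{\mathbf X}=\cdot)$, whose mean under $P_0^m$ is $v_i$. This is permitted because $\mathbf X$ is independent of $\omega$. Average over $\theta\in S_k$ using Jensen's inequality. Then apply Chebyshev's inequality and a union bound over $i$ and $k$. Outside probability $C/q$, all the averaged probabilities lie in $[v_i/2,\,3v_i/2]$. On this event,

$$\mathbb E\{N_0(v_i)\mid\mathbf X,\omega\}\le2b\,2^i\quad(i\le i_1),\qquad \mathbb E\{N_1(v_i)\mid\mathbf X,\omega\}\ge\frac{2^i}{2b}\quad(i<i_1).$$

Given $(\mathbf X,\omega)$, the counts are binomial, so their variances are at most their means. For the same ranges of $i$, Chebyshev's inequality gives the conditional bounds

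$$\Pr\{N_0(v_i)\ge2^i\}\le8b\,2^{-i},\qquad \Pr\{N_1(v_i)\le2^i/(4b)\}\le8b\,2^{-i}.$$

These probabilities sum to at most $32b$. If none of the events occurs, then $N_0(v_0)=0$, and for $v_i<v\le v_{i+1}$,

$$\frac{N_0(v)}{N_1(v)}\le\frac{2^{i+1}}{2^i/(4b)}=8b .$$

Thus $\mathbb E\,\Xi\le40b+C/q\le\alpha$ for large $n$, where the expectation includes $\omega$. Some fixed $\omega$ satisfies the same bound, and (15) proves (a).

*Part (b).* Condition on $\mathbf X$ in the stated event. Apply Lemma 9(ii) to $\phi=\Pr(T\le\epsilon_n\mid\mathbf X,\tilde{\mathbf X}=\cdot)$. Outside probability $C/q^2$, the average acceptance probabilities over $S_0$ and $S_1$ both lie between $\frac12P_0^m\phi$ and $\frac32P_0^m\phi$. In that case

$$\hat\Pi^{AR}(S_0)\le3\,\Pi(S_0)/\Pi(S_1)=3b^2.$$

Averaging over $\mathbf X$ and fixing a suitable $\omega$ proves (b).

*Part (c).* We choose sample sizes $n_1<n_2<\cdots$ recursively. Let $M_k$ be the grid size for $n_k$, and let $F_k$ be the function $F_\omega$ selected in (a) for $n_k$. Take $n_{k+1}$ so large that

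$$M_{k+1}^{-p}\le\tfrac12M_k^{-p},\qquad \exp(n_k^\gamma)\,M_{k+1}^{-p}\le\frac1k,\qquad \Big|\int F_kF_{k+1}\Big|\le\tfrac12\|\Psi\|_2^2 .$$

The last condition can be met whatever the new signs are, because $F_k$ is Lipschitz and $F_{k+1}$ integrates to zero over each of its small $z$-cells.

Put $E_{0,\theta}=z_1-\frac12$ and

$$E_{k,\theta}=\varsigma(M_k^p\theta)F_k+\{1-\varsigma(M_k^p\theta)\}E_{k-1,\theta}.$$

For $\theta\ne0$ this sequence is eventually constant. Define $p_\theta=1+\theta\lim_kE_{k,\theta}$ and $p_0=1$.

The limit is a convex combination of at most two consecutive members of the list $z_1-\frac12,F_1,F_2,\dots$. Its $L^2$-norm is bounded below by the near-orthogonality above, and its $\theta$-derivative is $O(1/|\theta|)$. The coefficient of $F_k$ in $p_\theta$ is at most $M_k^{-p}$ in absolute value. The argument of Appendix B.1, now with eight components, shows that this model is benign.

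At sample size $n_k$, it agrees with the model from (a) on $S_1\setminus\{|\theta|\le M_{k+1}^{-p}\}$. The probability that some draw falls in the removed interval is at most $2/k$. Since $\Xi$ depends only on $\mathbf X$ and the draws in $S_1$, (15) gives $\mathbb E\,\hat\Pi_N(I_{n_k})\le\alpha+2/k$. ∎

### C.4 Proofs of Theorem 4 and Corollary 5

Write $K=K(p_0,p_\theta)$. Apply Theorem 1 with $x=n^{2\gamma}\le n\rho_n^2$. For each $\theta$, outside probability $C\exp(-n^{2\gamma})$,

$$|\hat K-K|\le C\big(\rho_n^2+\rho_n\sqrt K\big). \tag{16}$$

For a constant $C_3$, this implies

$$K/2-C_3\rho_n^2\le\hat K\le2K+C_3\rho_n^2.$$

Set $C_1=4C_3+6$.

*Finite $N$.* Since $N\le\exp(n^\gamma)$, (16) holds for all draws with probability tending to one. Since $N\rho_n^\kappa\to\infty$, with probability tending to one some draw has $K\le\rho_n^2$, and hence $\hat K\le(C_3+2)\rho_n^2$.

The accept/reject rule accepts this draw. Every accepted draw has $K\le2\epsilon_n+2C_3\rho_n^2\le4\epsilon_n$.

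Under exponential weighting, the draws with $K>C_1\rho_n^2$ have $\hat K>(C_3+3)\rho_n^2$. Their total normalized weight is therefore at most $Ne^{-n\rho_n^2}\to0$.

*The posterior $\hat\Pi^{AR}$.* Let $e(\theta)$ be the conditional probability, given $\mathbf X$, that (16) fails. By Markov's inequality, $\int e\,d\Pi\le\exp(-n^\gamma)$ with probability tending to one. On this event the normalizing constant is at least $c_0\rho_n^\kappa-\exp(-n^\gamma)$. The unnormalized mass of $\{K>4\epsilon_n\}$ is at most $\exp(-n^\gamma)$. This proves Theorem 4.

*The limiting shape.* If $\epsilon_n/\rho_n^2\to\infty$, then (16) gives a deterministic sequence $a_n\to0$ such that

$$\mathbb I\{K\le(1-a_n)\epsilon_n\}-e(\theta)\le\Pr(\hat K\le\epsilon_n\mid\mathbf X,\theta)\le\mathbb I\{K\le(1+a_n)\epsilon_n\}+e(\theta).$$

Change variables to $u=\epsilon_n^{-1/2}(\theta-\theta_0)$. By the separation condition and the quadratic expansion, both indicators converge in $L^1(du)$ to the indicator of $\{u^\top I_0u\le2\}$. On their supports the prior density converges uniformly to its positive value at $\theta_0$. Finally, $\int e\,d\Pi$ is negligible compared with every fixed power of $\epsilon_n$. Normalizing proves Corollary 5. ∎
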